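# Finite Descriptions of Bisimulation Metrics for Analytic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the bisimulation metric of a Markov decision process (MDP) with a continuous state space is determined, up to a constant factor, by finitely many steps and finitely many real features. For analytic MDPs in dimension $n$ with smoothing noise, such as Gaussian noise, the answer is yes. On compact sets, and for every discount factor, the metric is bi-Lipschitz equivalent to a finite horizon metric and to the Euclidean distance between $2n+1$ features. No genericity is assumed, and $2n+1$ is optimal. These statements hold throughout a Denjoy-Carleman smoothness class exactly when the class is quasianalytic. For small discount factors, the first extends to finitely branching actions, and so does the second if the branching probabilities are constant.

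## 1 Introduction

Two states of a Markov decision process (MDP) are bisimilar if, under every action, they earn the same reward and move to classes of bisimilar states with the same probabilities (Larsen & Skou, 1991; Givan et al., 2003). Bisimulation metrics measure how far two states are from having this property (Desharnais et al., 1999; Ferns et al., 2004). Ferns, Panangaden and Precup (2005) constructed such a metric $d^c$ on continuous state spaces, for each discount factor $c$, and showed that it bounds differences in optimal value.

Their construction places $d^c$ between two sequences. The lower sequence consists of finite horizon metrics. The upper sequence starts from the total variation distance between transition probabilities on the space of bisimulation classes. Both converge with a geometrically small *additive* error. In a finite MDP the nonzero distances are bounded below, so the error is also small relative to the distance. On a continuous state space, nonzero distances can be arbitrarily small. Two nearly bisimilar states might first differ after a very long time, and new ways of differing might appear at every scale.

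This leads to two questions. Does a single finite horizon give $d^c$ to within a constant factor, for all pairs of states at once? And do finitely many real features of the state do so?

The second question bears on representation learning, where an encoder is trained so that distances between codes match a bisimulation metric (Zhang et al., 2021). Existing guarantees bound the metric from above by distance in a given latent model (Gelada et al., 2019), or bound value errors in terms of the fitting error (Kemertas & Aumentado-Armstrong, 2021). Castro et al. (2023) obtain Euclidean embeddings for a different behavioural distance on finite MDPs, in a dimension that grows with the number of states. We know of no earlier theorem giving a two-sided finite-dimensional embedding of $d^c$ for a general class of continuous MDPs.

In this paper we answer both questions. Suppose that the state space has dimension $n$, that the data are analytic, and that every action adds smoothing noise. Then on any compact set of states, the following agree up to constant factors:

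- the metrics $d^c$, for all $c\in(0,1)$;
- one finite horizon metric;
- the total variation metric of the upper sequence;
- the Euclidean distance between $2n+1$ features.

The number $2n+1$ cannot be lowered. Analyticity can be weakened to quasianalyticity, and this threshold is exact: in every other Denjoy-Carleman class, a single MDP on $[0,1]$ violates all of these equivalences. We also treat deterministic and finitely branching actions, and we show by examples that the extra restrictions imposed there are needed.

The closest earlier results come from control theory and dynamics. Sontag (1979; 2002) showed that finitely many experiments distinguish whatever can be distinguished in a polynomial or analytic deterministic system, and that $2n+1$ suffice for $n$ unknown parameters. These results say when a distance is zero, but not how large it is. The theorem of Takens (1981) gives an embedding for generic systems, in which no two states are equivalent. Bisimulation is useful precisely when this fails, and the quotient may then have folds, cusps and self-intersections. Our estimates must hold uniformly near such points. They must also survive the minimization over couplings in the definition of $d^c$, which destroys analyticity.

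Section 2 fixes notation and assumptions, and section 3 gives finite descriptions of the probability metrics involved. The main theorems and their converse are proved in section 4 and applied to value functions in section 5. Section 6 contains the examples, and section 7 discusses what remains open.

## 2 Background

### 2.1 Markov Decision Processes and Bisimulation

Let $(S,A,P,r)$ be an MDP with a finite action set $A$. The state space $S$ is a closed subset of a real-analytic manifold $M$ of dimension $n\ge1$. We write $r^a$ for the reward function of action $a$, $P^a_s$ for its transition measure at $s$, and $P^af$ for the function $s\mapsto P^a_s(f)=\int f\,dP^a_s$. Rewards are bounded and continuous, and transitions are weakly continuous. Put $B=\sup_{a,s,t}|r^a(s)-r^a(t)|$. We assume $B>0$ to avoid trivialities.

For an equivalence relation $R$, let $\Sigma(R)$ consist of the Borel sets that are unions of $R$-classes. *Bisimulation*, written $\sim$, is the largest $R$ such that $sRt$ implies, for every $a$, that $r^a(s)=r^a(t)$ and that $P^a_s$ and $P^a_t$ agree on $\Sigma(R)$.

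### 2.2 Metrics

For a bounded semimetric $h$, let $Lip(h)$ be the set of bounded Borel functions with $f(x)-f(y)\le h(x,y)$. The Kantorovich distance is $T_K(h)(P,Q)=\sup_{f\in Lip(h)}(P(f)-Q(f))$. For $c\in(0,1)$, put $\alpha=B/(1-c)$ and

$$F^c(h)(s,t)=\max_{a\in A}\big(|r^a(s)-r^a(t)|+c\,T_K(h)(P^a_s,P^a_t)\big).$$

We use the following results of Ferns et al. (2005; 2011). The map $F^c$ is a monotone $c$-contraction in the uniform norm. Its fixed point $d^c$ is a continuous semimetric that vanishes exactly on $\sim$. The iterates

$$\ell^c_j=(F^c)^j(0),\qquad u^c_j=(F^c)^j(\alpha\mathbb I_{\not\sim})$$

increase and decrease to $d^c$, respectively. The $\ell^c_j$ are continuous, since they are semimetrics bounded by $d^c$. Finally,

$$T_K(\mathbb I_{\not\sim})(P^a_s,P^a_t)=\tau_a(s,t):=\sup_{X\in\Sigma(\sim)}|P^a_s(X)-P^a_t(X)|.$$

Fix a compact set $D\subseteq S$. We write $h\lesssim h'$ if $h\le Ch'$ on $D\times D$ for some constant $C$, which may depend on anything except the pair of states. If also $h'\lesssim h$, we write $h\asymp h'$ and call the two *equivalent*. For a function $g$ we put $\Delta g(s,t)=g(s)-g(t)$. On vectors, $|\cdot|$ is the sum of the absolute values of the coordinates. In statements involving $\lesssim$, it may be replaced by the Euclidean norm.

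### 2.3 Regularity

Let $1=m_0\le m_1\le\cdots$ be a logarithmically convex sequence with $\sup_{i\ge1}(m_{i+1}/m_i)^{1/i}<\infty$. The *Denjoy-Carleman class* $\mathcal C$ consists of the smooth functions whose derivatives of order $i$ are locally bounded by $C^{i+1}i!\,m_i$, for some $C$. It contains the analytic functions and is closed under products, composition and differentiation (Bierstone & Milman, 2004).

The class is *quasianalytic* if, on a connected domain, each member is determined by its Taylor series at any point. By the Denjoy-Carleman theorem, this happens exactly when $\sum_i m_{i-1}/(i\,m_i)=\infty$. The choice $m_i=1$ gives the analytic functions. The Gevrey classes $m_i=(i!)^\delta$, with $\delta>0$, are not quasianalytic.

Unless stated otherwise, we assume that each reward extends to a $\mathcal C$-function on $M$, and that each action is of one of two kinds.

1. Action $a$ is *smoothing* if, for every Borel $f:S\to[-1,1]$, the function $P^af$ has a $\mathcal C$-extension $\widetilde P^af$ to $M$, and the derivatives of each order $i\ge0$ of these extensions are locally bounded uniformly in $f$.

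2. Action $a$ is *branching* if
$$P^a_s=\sum_{i=1}^{q}p_{a,i}(s)\,\delta_{\theta_{a,i}(s)}$$
for some $q=q(a)$ and $\mathcal C$-maps $p_{a,i}:M\to\mathbb R$ and $\theta_{a,i}:M\to M$. Here $p_a(s)$ is a probability vector for $s\in S$, and each $\theta_{a,i}$ maps $S$ into $S$ and $D$ into $D$. The action has *constant weights* if $p_a$ is constant, and is *deterministic* if $q=1$.

A Gaussian kernel with analytic mean and analytic positive definite covariance is smoothing. Indeed, near each point its density extends holomorphically in $s$ with an integrable majorant, so Cauchy's estimates apply. It remains smoothing if the sampled point is passed through a fixed Borel map, such as clipping to a box. The illustration in Ferns et al. (2005) has one smoothing action and one deterministic action.

Quasianalyticity enters only through the next lemma. By a *derivative seminorm* we mean a constant multiple of the largest absolute value of finitely many partial derivatives, over finitely many compact subsets of coordinate charts.

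**Lemma 2.1.** *Suppose $\mathcal C$ is quasianalytic.*

*(a) For any nonempty set $H$ of $\mathcal C$-functions on $M\times M$, there are $h_1,\dots,h_N\in H$ and a derivative seminorm $\|\cdot\|_*$ such that*
$$|h|\le\|h\|_*\sum_{i=1}^N|h_i|\quad\text{on }D\times D,\text{ for every }h\in H.$$

*(b) If $v:M\times M\to\mathbb R^N$ is a $\mathcal C$-map, then $|v|\lesssim|\Lambda v|$ for almost every linear map $\Lambda:\mathbb R^N\to\mathbb R^{2n+1}$.*

For analytic functions, part (a) follows from Cartan's classical bounds for ideals. The appendix derives the lemma from resolution of singularities. The use of formal generators there is an idea of Bierstone, Milman and Valette (2015).

## 3 Probability Metrics

We first treat total variation on the compressed state space. Let $\mathcal A$ be the smallest algebra of functions on $S$ that contains the constants and the rewards and is closed under every $P^a$. Its members are bounded and continuous, and we call them *tests*. The next lemma is a form of the testing characterization of bisimulation (Larsen & Skou, 1991; van Breugel et al., 2005).

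**Lemma 3.1.** *(a) For each test $f$ there is a $k$ such that, for every $c$, $|\Delta f|$ is bounded by a multiple of $\ell^c_k$ on $S\times S$.*

*(b) $\tau_a(s,t)\le\sup\{|P^a_s(f)-P^a_t(f)|:f\in\mathcal A,\ |f|\le1\}$.*

*Proof.* The property in (a) holds for constants and rewards with $k=1$. It is preserved by linear combinations and by products of bounded functions. If $|\Delta f|\le C\ell^c_k$, then $|\Delta P^af|\le(C/c)\ell^c_{k+1}$. This proves (a).

Let $R$ relate two states when all tests agree on them. As $\mathcal A$ has a countable spanning set, $\sigma(\mathcal A)$ is countably generated, and its atoms are the $R$-classes. On a Polish space, a countably generated sigma algebra of Borel sets contains every Borel union of its atoms (Blackwell, 1956). Hence $\Sigma(R)=\sigma(\mathcal A)$.

If $sRt$, then the rewards agree, and $P^a_s$ and $P^a_t$ agree on $\mathcal A$. By the monotone class theorem they agree on $\sigma(\mathcal A)$. So $R\subseteq{\sim}$, and therefore $\Sigma(\sim)\subseteq\sigma(\mathcal A)$.

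By the same theorem, the indicator of any $X\in\Sigma(\sim)$ is a limit of tests in $L^1(P^a_s+P^a_t)$. Truncating a test to $[0,1]$ does not increase the error. By Bernstein approximation, the truncation is a uniform limit of $[0,1]$-valued polynomials in that test. This proves (b). □

**Proposition 3.2.** *Suppose $\mathcal C$ is quasianalytic. There is a $\mathcal C$-map $\psi:M\to\mathbb R^N$, whose coordinates restrict to tests and include the rewards, such that $\tau_a\lesssim|\Delta\psi|$ for every smoothing action $a$.*

*Proof.* For each smoothing $a$, apply lemma 2.1(a) to $H=\{\Delta\widetilde P^af:f\in\mathcal A,\ |f|\le1\}$. Every derivative seminorm is bounded on $H$. So lemma 3.1(b) gives $\tau_a\lesssim\sum_i|\Delta\widetilde P^af_i|$ for finitely many tests $f_i$. Let $\psi$ list the rewards and all the functions $\widetilde P^af_i$. □

We now turn to finitely supported measures. An optimal coupling can be found among the vertices of the transportation polytope, a fact used for bisimulation metrics by Chen et al. (2012). Which candidate vertices are feasible depends on the marginals through inequalities, and lemma 2.1 cannot handle inequalities. We remove them by allowing negative entries.

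**Lemma 3.3.** *For each $q$ there is a finite set $\Xi_q$ of linear maps $\xi:\mathbb R^q\times\mathbb R^q\to\mathbb R^{q\times q}$ such that*
$$T_K(h)\Big(\sum_ip_i\delta_{x_i},\sum_jp'_j\delta_{y_j}\Big)=\min_{\xi\in\Xi_q}\sum_{i,j}|\xi_{ij}(p,p')|\,h(x_i,y_j)$$
*for all bounded continuous semimetrics $h$, all points $x_i,y_j$, and all probability vectors $p,p'$.*

*Proof.* Each spanning tree of the complete bipartite graph on rows and columns supports exactly one real matrix with row sums $p$ and column sums $p'$. To find its entry at an edge, delete that edge and take $\sum p_i-\sum p'_j$ over the component containing the edge's row. This formula is linear in $(p,p')$. Let $\Xi_q$ be the set of these maps.

For $f\in Lip(h)$ and $\xi\in\Xi_q$,
$$\sum_ip_if(x_i)-\sum_jp'_jf(y_j)=\sum_{i,j}\xi_{ij}\,(f(x_i)-f(y_j))\le\sum_{i,j}|\xi_{ij}|\,h(x_i,y_j).$$
Conversely, by linear programming duality, $T_K(h)$ is the cost of a vertex of the transportation polytope. Every vertex is supported on a spanning tree. □

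When the weights are fixed, the Kantorovich distance is equivalent to a Euclidean one. For equal weights this is Almgren's embedding (De Lellis & Spadaro, 2011; see also Balan et al., 2022), and the same argument applies in general. Call a map a *selection* from a family of maps if at each point it agrees with some member of the family.

**Lemma 3.4.** *Fix $N$ and a probability vector $p\in\mathbb R^q$. For $x,y\in(\mathbb R^N)^q$, let $W(x,y)$ be the Kantorovich distance between $\sum p_i\delta_{x_i}$ and $\sum p_i\delta_{y_i}$. There is a selection $G$ from finitely many linear maps into a Euclidean space such that $|G(x)-G(y)|$ lies between two fixed positive multiples of $W(x,y)$.*

*Proof.* Choose $(N-1)q^2+1$ vectors $v\in\mathbb R^N$, any $N$ of which are independent. For some $\kappa>0$ and every $w$, at most $N-1$ of them satisfy $|v\cdot w|<\kappa|w|$. So, given $x$ and $y$, some $v$ satisfies $|v\cdot(x_i-y_j)|\ge\kappa|x_i-y_j|$ for all $i,j$. The images of the two measures under $w\mapsto v\cdot w$ are then at distance at least $\kappa W(x,y)$. For every $v$, they are at distance at most $|v|\,W(x,y)$.

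On the line, the Kantorovich distance is the $L^1$ distance between quantile functions. The quantile function of $\sum p_i\delta_{v\cdot x_i}$ is constant between consecutive subset sums of $p$, and there it equals one of the numbers $v\cdot x_i$. Let $G(x)$ list these values, for all such intervals and all $v$. □

## 4 Bisimulation Metrics

We can now answer the first question. The main step is a compactness argument over all strategies for coupling two copies of the process.

**Theorem 4.1.** *Suppose $\mathcal C$ is quasianalytic. There are an integer $k$ and a constant $L\ge1$ such that*
$$\ell^c_k\le d^c\lesssim(\ell^c_k)^\beta$$
*whenever $c\in(0,1)$, $\beta\in(0,1]$ and $cL^\beta<1$. For $c<1/L$, the metrics $d^c$ and $\ell^c_k$ are all equivalent to one another. If every action is smoothing, we may take $L=1$.*

*Proof.* Take $\psi$ from proposition 3.2. Define semimetrics on $D$ by $e_0=0$ and
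$$e_{j+1}(s,t)=|\Delta\psi(s,t)|+\sum_{a\text{ branching}}T_K(e_j)(P^a_s,P^a_t).\tag{1}$$
The measures in (1) are supported in $D$, and each $e_j$ is continuous by lemma 3.3. The $e_j$ do not depend on $c$.

By lemma 3.1(a), there is a $k_0$ with $|\Delta\psi|\lesssim\ell^c_{k_0}$ for every $c$. Since $T_K(\ell^c_j)(P^a_s,P^a_t)\le\ell^c_{j+1}(s,t)/c$, induction gives
$$e_j\lesssim\ell^c_{k_0+j}.\tag{2}$$

We claim that there are $J\ge1$ and $L\ge1$ with
$$e_{J+1}\le L\,e_J.\tag{3}$$
If there are no branching actions, this holds with $J=L=1$.

Otherwise, call a triple $b=(a,i,i')$, with $a$ branching and $i,i'\le q(a)$, a *move*. A *strategy* $\sigma$ assigns an element $\sigma(w,a)\in\Xi_{q(a)}$ to each finite word $w$ of moves and each branching action $a$. Given $(s,t)\in M\times M$, define points $s_w,t_w$ and weights $\lambda^\sigma_w$ recursively. At the empty word they are $s,t$ and $1$. For $b=(a,i,i')$, put
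$$s_{wb}=\theta_{a,i}(s_w),\qquad t_{wb}=\theta_{a,i'}(t_w),\qquad \lambda^\sigma_{wb}=\lambda^\sigma_w\cdot\sigma(w,a)_{ii'}\big(p_a(s_w),p_a(t_w)\big).$$
Then $g^\sigma_w(s,t)=\lambda^\sigma_w\,\Delta\psi(s_w,t_w)$ is a $\mathcal C$-map on all of $M\times M$. Put $E^\sigma_j=\sum_{|w|<j}|g^\sigma_w|$. This function depends only on the values of $\sigma$ at words of length less than $j$. The choices made after different first moves are independent, so lemma 3.3 and induction on $j$ give
$$e_j=\min_\sigma E^\sigma_j\quad\text{on }D\times D.\tag{4}$$

Fix $\sigma$, and apply lemma 2.1(a) to the set of all coordinates of all the $g^\sigma_w$. We obtain an integer $j(\sigma)\ge1$ such that $E^\sigma_j\lesssim E^\sigma_{j(\sigma)}$ for each $j$. Let $U_\sigma$ be the set of strategies that agree with $\sigma$ at words of length less than $j(\sigma)$.

The space of strategies is a product of finite sets, hence compact, and each $U_\sigma$ is open. So finitely many sets $U_{\sigma_1},\dots,U_{\sigma_I}$ cover it. Let $J=\max_i j(\sigma_i)$, and choose $L\ge1$ so that $E^{\sigma_i}_{J+1}\le LE^{\sigma_i}_{j(\sigma_i)}$ on $D\times D$ for every $i$.

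At a given pair of states, let $\sigma$ attain the minimum in (4) for $j=J$, and choose $i$ with $\sigma\in U_{\sigma_i}$. At that pair,
$$e_{J+1}\le E^{\sigma_i}_{J+1}\le L\,E^{\sigma_i}_{j(\sigma_i)}=L\,E^{\sigma}_{j(\sigma_i)}\le L\,E^\sigma_J=L\,e_J.$$
This proves (3).

Write $e=e_J$. The remaining step is the usual induction for Lipschitz models (Gelada et al., 2019). Since $e$ is bounded and $e\ge|\Delta\psi|$, there is a $C_0$ such that $|\Delta r^a|\le C_0e^\beta$ for every $a$, and $|\Delta r^a|+c\alpha\tau_a\le C_0e^\beta$ for every smoothing $a$. Put $C=C_0/(1-cL^\beta)$. Suppose that $\ell^c_j\le Ce^\beta$ on $D\times D$, as is true for $j=0$.

Since $\ell^c_j\le\alpha\mathbb I_{\not\sim}$ on all of $S\times S$, the term of a smoothing action in $F^c(\ell^c_j)$ is at most $C_0e^\beta$. For a branching action, (1) and (3) give $T_K(e)(P^a_s,P^a_t)\le Le(s,t)$. Using an optimal coupling for $e$ and Jensen's inequality, we see that its term is at most
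$$C_0e^\beta+cC(Le)^\beta=Ce^\beta.$$
Thus $\ell^c_{j+1}\le Ce^\beta$. Passing to the limit and using (2), with $k=k_0+J$, we get
$$e\lesssim\ell^c_k\le d^c\lesssim e^\beta.\tag{5}$$
All the assertions follow from (5). □

In particular, two states of $D$ that cannot be distinguished in $k$ steps are bisimilar. We next answer the second question.

**Theorem 4.2.** *Suppose $\mathcal C$ is quasianalytic and every branching action has constant weights. Let $L$ be as in theorem 4.1. There is a continuous map $\phi:D\to\mathbb R^{2n+1}$ such that*
$$|\Delta\phi|\lesssim d^c\lesssim|\Delta\phi|^\beta$$
*whenever $c\in(0,1)$, $\beta\in(0,1]$ and $cL^\beta<1$. Thus $d^c\asymp|\Delta\phi|$ for $c<1/L$, and for all $c$ if every action is smoothing. If every action is smoothing or deterministic, the coordinates of $\phi$ may be taken to be tests.*

*Proof.* We construct maps $\Psi_j$ on $D$ with $|\Delta\Psi_j|\asymp e_j$, each a selection from finitely many $\mathcal C$-maps on $M$. Let $\Psi_1=\psi$. Given $\Psi_j$, let $G_a$ be the map of lemma 3.4 for the weights $p_a$, and put
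$$\Psi_{j+1}(s)=\Big(\psi(s),\ \big(G_a(\Psi_j(\theta_{a,1}(s)),\dots,\Psi_j(\theta_{a,q(a)}(s)))\big)_{a\text{ branching}}\Big).$$
Both properties are preserved, by (1) and lemma 3.4.

Suppose $\Psi_J$ is a selection from $\Phi_1,\dots,\Phi_I$. By lemma 2.1(b), there is one linear map $\Lambda$ into $\mathbb R^{2n+1}$ such that $|v|\lesssim|\Lambda v|$ for each of the finitely many maps $v(s,t)=\Phi_i(s)-\Phi_{i'}(t)$. Then $\phi=\Lambda\Psi_J$ satisfies $|\Delta\phi|\asymp e_J$. Hence $\phi$ is continuous, and (5) gives the inequalities.

For a deterministic action we may take $G_a$ to be the identity, and composition with $\theta_{a,1}$ is the operator $P^a$. This gives the last assertion. □

When all actions are smoothing, more is true. The geometric convergence proved by Ferns et al. (2005) holds in relative error, and with additional features the distortion can be made arbitrarily close to one.

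**Proposition 4.3.** *Suppose $\mathcal C$ is quasianalytic and every action is smoothing. Fix $c\in(0,1)$.*

*(a) There is a $C$ such that $u^c_j-\ell^c_j\le Cc^j\,d^c$ on $D\times D$ for all $j\ge1$. In particular, the total variation metric $u^c_1=\max_a(|\Delta r^a|+c\alpha\tau_a)$ is equivalent to $d^c$.*

*(b) For each $\epsilon>0$ there are finitely many $\mathcal C$-functions $g_i$ with $(1-\epsilon)d^c\le\max_i|\Delta g_i|\le d^c$ on $D\times D$.*

*Proof.* (a) By contraction, $u^c_j-\ell^c_j\le\alpha c^j$ for $j\ge0$. Given $f\in Lip(u^c_j)$, put $g(x)=\inf_y(f(y)+\ell^c_j(x,y))$. Then $g$ is continuous, $g\in Lip(\ell^c_j)$, and $0\le f-g\le\alpha c^j$. Both $f$ and $g$ are constant on bisimulation classes, so
$$P^a_s(f-g)-P^a_t(f-g)\le\alpha c^j\tau_a(s,t).$$
Taking the supremum over $f$, we obtain $u^c_{j+1}-\ell^c_{j+1}\le\alpha c^{j+1}\max_a\tau_a$. Finally, $\tau_a\lesssim|\Delta\psi|\lesssim d^c$.

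(b) Let $\mathcal G$ consist of the functions $\pm r^a+c\alpha\widetilde P^a(f/\alpha)$, where $a\in A$, $f\in Lip(d^c)$ and $0\le f\le\alpha$. The fixed point equation says that $d^c=\sup_{g\in\mathcal G}|\Delta g|$. Apply lemma 2.1(a) to $H=\{\Delta g-\Delta g':g,g'\in\mathcal G\}$. Each of the functions $h_1,\dots,h_N$ that it provides satisfies $|h_i|\le2d^c$, so
$$|\Delta g-\Delta g'|\le2N\,\|\Delta g-\Delta g'\|_*\,d^c\quad\text{on }D\times D.$$
By the Arzelà-Ascoli theorem, $\{\Delta g:g\in\mathcal G\}$ is totally bounded for $\|\cdot\|_*$. Take a finite $\epsilon/(2N)$-net in it. □

Ferns et al. (2006) use $u^c_1$ as an inexpensive upper bound for $d^c$ in finite MDPs. Part (a) shows that for each fixed MDP of the present kind, this bound loses only a constant factor. The factor cannot be uniform over MDPs, because $d^c$ is continuous in the parameters, whereas $u^c_1$ can jump from zero under an arbitrarily small perturbation.

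We now show that quasianalyticity is necessary.

**Theorem 4.4.** *Suppose $\mathcal C$ is not quasianalytic. There is an MDP on $S=D=[0,1]$ with two smoothing actions, whose reward and transition densities are of class $\mathcal C$, such that for every $c$:*

*(a) no $\ell^c_k$ has bisimulation as its kernel;*

*(b) $d^c$ is equivalent neither to $u^c_1$ nor to any $d^{c'}$ with $c'\ne c$;*

*(c) $(S,d^c)$ contains a rescaled isometric copy of every finite metric space with rational distances, and $d^c$ is not equivalent to $\|\Delta\phi\|$ for any map $\phi$ into a Hilbert space.*

*Proof.* Enumerate the finite rational metric spaces with at least two points as $(X_j,\rho_j)$, $j\ge1$. For each $j$, choose $k_j\ge j$ and a surjection $w\mapsto z_w$ from $A^{k_j}$ onto $X_j$. A *node* is a triple $v=(j,x,w)$, where $x\in X_j$ and $w$ is a word of at most $k_j$ actions.

Assign disjoint open subintervals of $(0,1)$ to the nodes. By lemma A.1 in the appendix, there is a function $b_v:\mathbb R\to[0,1]$ that is supported in the interval of $v$ and equals $1$ on a subinterval $I_v$. There is also a probability density $f_v$ supported in $I_v$. Both have $i$th derivatives bounded by $C_v\,i!\,m_i$.

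Give both actions the reward
$$r(s)=\sum_j\epsilon_j\sum_{x\in X_j}\sum_{|w|=k_j}\rho_j(x,z_w)\,b_{(j,x,w)}(s),$$
and let $P^a_s$ have the density
$$1+\sum_j\epsilon_j\sum_{x\in X_j}\sum_{|w|<k_j}b_{(j,x,w)}(s)\big(f_{(j,x,wa)}(y)-1\big),\qquad y\in[0,1].$$
The inner sums are finite, and $m_im_{i'}\le m_{i+i'}$. So we can choose $\epsilon_j\in(0,\frac12]$ such that, for every $i$, the derivatives of order $i$ of the $j$th terms are bounded by $2^{-j}i!\,m_i$. The data are then of class $\mathcal C$, the densities are at least $\frac12$, and both actions are smoothing.

All points of $I_v$ have the same rewards and transitions, so we may speak of distances between nodes. If $|w|=k_j$, the transitions are uniform, and
$$d^c\big((j,x,w),(j,x',w)\big)=\epsilon_j\,|\rho_j(x,z_w)-\rho_j(x',z_w)|.$$
If $|w|<k_j$, the rewards vanish, and the transition densities differ by $\epsilon_j(f_{(j,x,wa)}-f_{(j,x',wa)})$. Functions in $Lip(d^c)$ are constant on each $I_v$, so
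$$d^c\big((j,x,w),(j,x',w)\big)=c\epsilon_j\max_a d^c\big((j,x,wa),(j,x',wa)\big).$$
Since $\max_z|\rho_j(x,z)-\rho_j(x',z)|=\rho_j(x,x')$, it follows that
$$d^c\big((j,x,\emptyset),(j,x',\emptyset)\big)=c^{k_j}\epsilon_j^{k_j+1}\rho_j(x,x').\tag{6}$$

The same recursion shows that $\ell^c_k$ vanishes on these pairs for $k\le k_j$, which proves (a).

By (6), $d^{c'}\lesssim d^c$ fails whenever $c'>c$. Since $d^{c'}\le u^{c'}_1\lesssim u^c_1$, the bound $u^c_1\lesssim d^c$ fails too. This proves (b).

Part (c) follows from (6), because the Hamming cubes require unbounded distortion in Hilbert space (Enflo, 1969). □

## 5 Value Function Bounds

Let $V^*$ be the optimal value function for a discount factor $\gamma\in(0,1)$. A finite horizon metric controls $V^*$ with no additive term for the steps beyond the horizon. Moreover, the minimized MDP is itself a Lipschitz model in Euclidean space.

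**Theorem 5.1.** *(a) In the setting of theorem 4.1, $|\Delta V^*|\lesssim(\ell^\gamma_k)^\beta$ whenever $\beta\in(0,1]$ and $\gamma L^\beta<1$.*

*(b) In the setting of theorem 4.2, suppose $D=S$. Then $\phi$ identifies exactly the bisimilar states, and*
$$\bar r^a(\phi(s))=r^a(s),\qquad \bar P^a_{\phi(s)}=\phi_*P^a_s$$
*define an MDP on $\phi(S)\subseteq\mathbb R^{2n+1}$. Its rewards are Lipschitz, and its transitions are Lipschitz in the Euclidean Kantorovich distance. Its optimal value function satisfies $V^*=\bar V^*\circ\phi$ and is $\beta$-Hölder for every $\beta$ as in (a).*

*Proof.* Ferns et al. (2005, theorem 5.1) prove that $|\Delta V^*|\le d^\gamma$. This gives (a).

For (b), fix $c<1/L$, so that $d^c\asymp|\Delta\phi|$. The fixed point equation gives $|\Delta r^a|\lesssim|\Delta\phi|$ and
$$T_K(|\Delta\phi|)(P^a_s,P^a_t)\lesssim T_K(d^c)(P^a_s,P^a_t)\le d^c(s,t)/c\lesssim|\Delta\phi(s,t)|.$$
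So the new parameters are well defined and Lipschitz. The function $\bar V^*\circ\phi$ solves the Bellman equation on $S$, and hence equals $V^*$. Finally, $|\Delta V^*|\le d^\gamma\lesssim|\Delta\phi|^\beta$. □

## 6 Illustration

We give four examples, each with one action and with $D=S$. They show that the remaining restrictions in theorems 4.1 and 4.2 are needed.

**The dimension $2n+1$ is optimal.** Let $(v_0,\dots,v_{10})=(1,2,3,4,5,1,3,5,2,4,1)$, an Euler circuit of the complete graph $K_5$. Choose a polynomial $p$ with $p(i/10)=v_i$, and put $w(x)=\prod_{i=0}^{10}(x-i/10)$. The curve $x\mapsto(p(x),w(x),xw(x))$ on $[0,1]$ identifies exactly those points $i/10$ that carry the same vertex. Its image is therefore homeomorphic to $K_5$.

Let $\Gamma:[0,1]^n\to\mathbb R^{3n}$ be the product of $n$ copies of this curve. On $S=[0,1]^n$, take the reward $r=\Gamma_1$. Let $\chi_0=1,\chi_1,\chi_2,\dots$ be orthonormal polynomials for the law of $r$ under Lebesgue measure. For small $\epsilon>0$, let $P_s$ have the polynomial density
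$$1+\epsilon\sum_{j=1}^{3n}\Gamma_j(s)\,\chi_j(r(y)).$$
This action is smoothing. Each $\Gamma_j=\epsilon^{-1}P(\chi_j\circ r)$ is a test, so
$$|\Delta\Gamma|\lesssim d^c\le u^c_1\lesssim|\Delta\Gamma|.$$
The metric quotient of $S$ is thus homeomorphic to $(K_5)^n$. This space has no topological embedding in $\mathbb R^{2n}$ (Skopenkov, 2003).

**Deterministic actions require a restriction on $c$.** Let $S=[-1,1]$ and $r(x)=x$, and let $x$ move to $\theta(x)=4x^3-3x$. Then $d^c(x,y)=\sum_{i\ge0}c^i|\theta^i(x)-\theta^i(y)|$.

The map $\theta$ sends each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $S$. So every itinerary of length $j$ through these two intervals occurs, which gives $2^j$ states at mutual distance at least $c^j$. By a volume count, a bi-Lipschitz embedding in $\mathbb R^N$ forces $2c^N\le1$. Hence no fixed number of features works for all $c$. Also, $\ell^c_k\asymp|x-y|$ for each $k\ge1$, so no finite horizon works when $c>\frac12$.

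**Features require a restriction on the weights.** This example realizes in an MDP the non-embeddability of weighted point measures proved by Amir and Dym (2025). Let $S=[0,1]^3$ and $r(p,x,z)=z$. Let $(p,x,z)$ move to $(0,0,x)$ with probability $p$, and to the origin otherwise.

The states $(0,0,x)$ and $(0,0,x')$ are at distance $|x-x'|$. So the distance between $(p,x,0)$ and $(p',x',0)$ is $c$ times the area of the symmetric difference of $[0,x]\times[0,p]$ and $[0,x']\times[0,p']$. The $j+1$ states $(2^{-i},2^{i-j},0)$, for $0\le i\le j$, therefore have all their mutual distances in $[c2^{-j},c2^{1-j}]$.

As $j$ is arbitrary, a volume count rules out a bi-Lipschitz embedding in any $\mathbb R^N$, for any $c$. Theorem 4.1 still applies, so our two questions can have different answers.

**Degenerate continuous noise cannot be allowed in general.** Let $S=[0,1]^2\times[-2,2]$ and $r(v,x,z)=z$. Let $(v,x,z)$ move to $(v^2,\,x,\,v\cos\omega+x\sin\omega)$, where $\omega$ is a uniform angle. The next state is an analytic function of the current state and the noise, but the action is neither smoothing nor branching.

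The last coordinate has the law of $\sqrt{v^2+x^2}\cos\omega$. Writing $v_i=v^{2^i}$, we find by induction that
$$\ell^c_{k+1}\big((v,x,z),(v,0,z')\big)=|z-z'|+\frac2\pi\sum_{i<k}c^{i+1}\Big(\sqrt{v_i^2+x^2}-v_i\Big).$$
Take $v=\frac12$, $z=z'$ and $x=v_j$. For fixed $k$, this expression is $O(x^2)$. On the other hand, the term $i=j$ shows that $d^c\ge c^{j+1}x/4$. Since $c^j/x=c^j2^{2^j}\to\infty$, the metric $d^c$ is not equivalent to any $\ell^c_k$, however small $c$ may be.

## 7 Conclusion

We have shown that for analytic MDPs with smoothing actions, one finite horizon and $2n+1$ features determine the bisimulation metric on a compact set up to a constant factor. In the same sense, neither the discount factor nor the choice between Kantorovich distance and total variation on bisimulation classes matters. Among Denjoy-Carleman classes, quasianalyticity is exactly the condition under which this holds. Finitely branching actions preserve the finite horizon for small discount factors, and they preserve the features if their weights are constant.

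Our proofs give no bounds on the horizon or on the distortion. It would be useful to bound them for polynomial MDPs in terms of the degrees and coefficients of the data. It also remains to find conditions under which the results extend to noise that acts on only some coordinates, as is common in mechanical systems. The last example shows that analyticity alone is not enough there.

## Appendix

*Proof of lemma 2.1.* We use the following form of resolution of singularities in a quasianalytic class (Bierstone & Milman, 2004, theorem 5.9). Let $h_1,\dots,h_N$ be $\mathcal C$-functions near $z\in M\times M$, not all with zero Taylor series at $z$. Then there is a proper $\mathcal C$-map $\pi$ from a $2n$-dimensional manifold onto a neighbourhood of $z$ such that the ideal generated by the $h_i\circ\pi$ is locally generated by a monomial, in suitable $\mathcal C$-coordinates.

Thus each point of $\pi^{-1}(z)$ is the origin of a closed coordinate cube $Q$, on a neighbourhood of which
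$$(h_1,\dots,h_N)\circ\pi=x^\nu g(x),\tag{7}$$
where $g$ is smooth and nowhere zero. The interiors of finitely many such cubes cover $\pi^{-1}(z)$. As $\pi$ is proper and onto, their images cover a neighbourhood of $z$. Since $D\times D$ is compact, it suffices to prove both assertions near each of its points $z$.

(a) If every member of $H$ has zero Taylor series at $z$, then they all vanish on one connected neighbourhood, and there is nothing to prove. Otherwise, since the ring of formal power series is Noetherian, there are $h_1,\dots,h_N\in H$ whose Taylor series at $z$ generate the same ideal as those of all of $H$. Choose $\pi$ and the cubes $Q$ for these functions.

Let $h\in H$. By (7), the Taylor series of $h\circ\pi$ at the origin of $Q$ is divisible by $x^\nu$. So for $j<\nu_i$, the restriction of $\partial_i^j(h\circ\pi)$ to $Q\cap\{x_i=0\}$ has zero Taylor series at the origin. By quasianalyticity, this restriction vanishes. Applying Taylor's formula in each variable in turn gives
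$$|h(\pi(x))|\le|x^\nu|\max_Q|\partial^\nu(h\circ\pi)|\le\frac{\max_Q|\partial^\nu(h\circ\pi)|}{\min_Q|g|}\sum_i|h_i(\pi(x))|.$$
By the chain rule, the fraction is bounded by a derivative seminorm of $h$, and the seminorm can be chosen independently of $h$.

(b) Again we may assume that $v$ has a nonzero Taylor series at $z$. Apply (7) to its coordinates. Since $g$ is nowhere zero, the set $\{(x,\Lambda):\Lambda g(x)=0\}$ is a submanifold of codimension $2n+1$. As $x$ has only $2n$ coordinates, the projection of this set to the space of linear maps has measure zero. For any other $\Lambda$, the ratio $|\Lambda g|/|g|$ has a positive minimum on $Q$. Multiplying by $|x^\nu|$ gives the required inequality on $\pi(Q)$. Only finitely many cubes are involved, so almost every $\Lambda$ works for all of them. □

**Lemma A.1.** *Suppose $\mathcal C$ is not quasianalytic. Every open interval contains the support of a probability density, and that of a $[0,1]$-valued function equal to $1$ on a subinterval, whose $i$th derivatives are bounded by $C\,i!\,m_i$ for some $C$ and all $i$.*

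*Proof.* For any nonincreasing, positive, summable sequence $(a_i)$, there is a smooth probability density $f$ supported in $[0,\sum a_i]$ with $|f^{(i)}|\le2^i/(a_0\cdots a_i)$ (Hörmander, 1990, theorem 1.3.5). Take $a_0=\eta$ and $a_i=\min(\eta,\,2m_{i-1}/(i\,m_i))$ for $i\ge1$.

The minimum equals its second argument for all large $i$. So the product telescopes, and $|f^{(i)}|\le C\,i!\,m_i$. By dominated convergence, $\sum a_i\to0$ as $\eta\to0$. For small $\eta$, a translate of $f$ is the required density. Convolving $f$ with the indicator of a suitable interval gives the other function. □
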